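# A SHORT PROOF OF IMPLICIT SPARSE REGULARIZATION IN MOMENTUM GRADIENT DESCENT: EVERY STEP IS AN AVERAGE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Deep diagonal linear networks that are trained from a small initialization and stopped early recover sparse signals without any penalty. Anonymous (2027) state a coordinate-wise guarantee of this kind for a one-step model of momentum gradient descent (MGD), and derive it from fourteen lemmas and three propositions. We give a self-contained proof that needs one calculus lemma and four short steps. The key observation is that each iteration replaces every coordinate by a convex combination of its current value and a point near the truth. The proof treats both signs at once and covers the whole of the original early stopping window. It also uses fewer hypotheses and improves the off-support bound from $\alpha^{N/4}$ to $8\alpha^N$, where $\alpha$ is the initialization scale and $N$ is the depth. One further estimate extends the argument to the heavy-ball iteration itself.

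## 1 INTRODUCTION

Sparse regression is one of the few settings where the regularizing effect of an optimizer can be followed along its whole trajectory. For depth $N=2$, Vaškevičius et al. (2019) and Zhao et al. (2022) show that early-stopped gradient descent (GD) attains optimal rates. For $N>2$, Li et al. (2021) prove a coordinate-wise guarantee under incoherence. Momentum has been studied in continuous time at depth two (Papazov et al., 2024; Lyu et al., 2025). Anonymous (2027), hereafter *the source paper*, carry the theorem of Li et al. over to a one-step model of MGD built on the modified loss of Ghosh et al. (2023).

The two proofs for $N>2$ follow the plan of Vaškevičius et al. They reduce the dynamics to one-dimensional recursions, estimate hitting times, and handle negative coordinates separately. The source paper also needs comparison sequences, repeated halving of the error, and a separate analysis of the momentum term. Cleaner arguments exist for gradient flow, but they address other questions: the interpolating limit (Woodworth et al., 2020; Chou et al., 2023), or a limiting trajectory at depth two (Pesme & Flammarion, 2023; Declèves et al., 2026). We therefore ask:

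> **Can the finite-step guarantee be read off directly from a single iteration?**

It can. Our contributions are the following.

- We prove the main theorem of the source paper (its Theorem 2), together with the signed version (its Theorem 5, for nonzero targets). The complete proof is in Appendices A and B and invokes no result from the literature.
- We show that the momentum correction changes the gradient by less than the target precision, after which each step is an average. This one identity gives boundedness, rules out overshooting, and yields the coordinate-wise rate.
- We obtain a window of the form $[3T,20T]$, with no logarithmic terms, and extend the guarantee to the original two-step MGD.

Several ingredients are borrowed. The splitting of the gradient into signal error, cross-talk and noise is due to Vaškevičius et al. (2019). The variable $u^{2-N}$ linearizes gradient flow (Woodworth et al., 2020; Chou et al., 2023), and Li et al. (2021) and the source paper use it to control the weight of the wrong sign. A race between coordinates in such dual variables appears in Pesme & Flammarion (2023) and Declèves et al. (2026). Our last step is the classical maximum-norm argument for relaxation methods (Chazan & Miranker, 1969). That momentum rescales a small learning rate by $1/(1-\mu)$ is well known (Kovachki & Stuart, 2021; Cattaneo & Shigida, 2025). What we add is the exact averaging identity for the discrete iteration, used in place of the one-dimensional theory.

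## 2 PRELIMINARIES

**High-dimensional Sparse Regression.** The data are $y=X\theta^*+\xi$ with $X\in\mathbb R^{n\times p}$. The target $\theta^*$ has support $S$ of size $\pi\ge1$. Put $G=X^\top X/n$ and $z=X^\top\xi/n$.

**Definition 1.** *The matrix $X/\sqrt n$ is $\sigma$-incoherent if $G_{ii}=1$ for all $i$ and $|G_{ij}|\le\sigma$ for $i\ne j$.*

We assume this throughout. In particular, every entry of $G$ has modulus at most $1$.

**Notation.** We write $\vee$ for maximum, $\wedge$ for minimum, and $\|\cdot\|$ for the $\ell_\infty$-norm. Powers of vectors and the product $\odot$ act entrywise, and a subscript $S$ restricts a vector to $S$. Let $\theta^*_{\max}$ and $\theta^*_{\min}$ be the extreme values of $|\theta_i^*|$ on $S$. For a precision $\epsilon>0$, set
$$d=\theta^*_{\max}/\theta^*_{\min},\qquad \delta=\pi\sigma,\qquad \nu=\|z\|\vee\epsilon,\qquad M=\theta^*_{\max}\vee3\nu .$$

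**Diagonal Linear Network.** For an integer $N\ge3$, the predictor is $\theta=u^N-v^N$ and the loss is $L(u,v)=\frac1{2n}\|X\theta-y\|_2^2$. We consider two models.

- In the *signed model*, $u_0=v_0=\alpha\mathbf 1$ with $\alpha>0$, and $\theta^*$ is arbitrary.
- In the *nonnegative model*, $u_0=\alpha\mathbf 1$, $v_k\equiv0$, and $\theta^*$ has nonnegative entries.

The error and the residual gradient at iteration $k$ are
$$\rho_k=\theta_k-\theta^*,\qquad g_k=\tfrac1nX^\top(X\theta_k-y)=G\rho_k-z .$$

**Momentum Gradient Descent.** With $w=(u,v)$, learning rate $\eta>0$ and momentum $\mu\in[0,1)$, the method of Polyak (1964) is
$$w_{k+1}=w_k+\mu(w_k-w_{k-1})-\eta\nabla L(w_k),\qquad w_{-1}=w_0.\tag{MGD}$$

## 3 MAIN RESULTS

### 3.1 Modified MGD

Define
$$\tau=\frac1{1-\mu},\qquad\gamma=\frac{1+\mu}2\,\tau^3,\qquad h=N\eta\tau,\qquad\kappa=\frac{N^2\eta\gamma}{\tau}.$$
The theorem of the source paper concerns its updates (4) and (5). After collecting factors, they read
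$$\begin{aligned}u_{k+1}&=u_k-h\,u_k^{N-1}\odot q_k^u,&\quad q^u_k&=g_k+\kappa\,G(u_k^{2N-2}\odot g_k),\\ v_{k+1}&=v_k+h\,v_k^{N-1}\odot q_k^v,&\quad q^v_k&=g_k+\kappa\,G(v_k^{2N-2}\odot g_k).\end{aligned}\tag{M-MGD}$$

### 3.2 Convergence of MGD

Fix positive absolute constants $C_1\le1/500$ and $C_2\le1/100$. Let $\zeta=\frac15\theta^*_{\min}\vee\frac2{C_2}\nu$, and let $A$ be the strong-signal condition $\frac15\theta^*_{\min}>\frac2{C_2}\nu$. The window of the source paper, given in its equations (18) and (19), has endpoints
$$K_{\rm low}=\frac{15}{4N(N-2)\eta\tau\zeta\alpha^{N-2}}+\frac{75\log(|\theta^*_{\max}-\alpha^N|/\epsilon)}{4N^2\eta\tau_1\zeta^{2-2/N}}+\frac{25\log(\theta^*_{\min}/\epsilon)}{N^2\eta\tau_2(\theta^*_{\min})^{2-2/N}}\,\mathbb I\{A\},$$
$$K_{\rm up}=\frac{20\,(\alpha^{2-N}-\alpha^{(2-N)/2})}{\beta N(N-1)\eta\zeta}+\frac{100\,(\alpha^{(2-N)/2}-\alpha^{(2-N)/4})}{\beta N(N-1)\eta\theta^*_{\min}}\,\mathbb I\{A\}.$$
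Here $\tau_1,\tau_2,\beta$ are specific quantities in that paper, each at least $\tau$. We allow any values that are at least $\tau$.

**Theorem 1** (main theorem of the source paper). *Run M-MGD in either model, with $\sigma\le C_1/(\pi d)$. Suppose that*
$$\alpha\le\Big(\frac\epsilon{p+1}\Big)^{4/N},\qquad\alpha^N\le\Big(\frac1{8\beta}\Big)^{\frac{2N}{N-2}},\qquad\eta\le\frac{\alpha^N}{N^2\gamma(\theta^*_{\max})^m},\tag{1}$$
*where $m=\frac{3N-2}N$ or $m=\frac{3N}{N-1}$. Then every iterate with $K_{\rm low}\le k\le K_{\rm up}$ satisfies*
$$|\theta_{k,i}-\theta_i^*|\le\begin{cases}\frac2{C_2}\,(\|z\|\vee\epsilon)&\text{if }i\in S\text{ and }A\text{ fails},\\[2pt] |z_i|+2\pi\sigma\|z_S\|+3\epsilon&\text{if }i\in S\text{ and }A\text{ holds},\\[2pt] 8\alpha^N\le\alpha^{N/4}&\text{if }i\notin S.\end{cases}$$

**Remark 1.** (**How Theorem 1 relates to the printed statement.**)

- The source paper interchanges $\vee$ and $\wedge$ in its initialization bound, its conclusion and the condition $A$. We read them as in Theorem 1 of Li et al. (2021). Appendix D shows that the literal reading is false.
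- Its factor "$k\mu$" is sparsity times coherence in the notation of Li et al., and its own proof has $\pi\sigma$ there. Reading $k\mu$ as iteration times momentum only weakens the claim, since its hypotheses force $\mu>1/2$.
- It imposes the second bound in (1) on $\alpha$ in its Theorem 2 and on $\alpha^N$ in its Remark 1. Either version implies ours. Its Theorems 2 and 5 print different exponents $m$, and we cover both.
- Its remaining restrictions on $\alpha$ are not needed. Its lower bound on $\gamma-3\tau$ is needed only to ensure that its $\beta$ is at least $\tau$.

### 3.3 Early Stopping Window Size

Theorem 1 follows from a cleaner statement, in which $\zeta$ is a free parameter.

**Proposition 1.** *Run M-MGD in either model, with any $\mu\in[0,1)$. Suppose that*
$$\delta\le\frac13,\qquad\alpha^N\le\frac\epsilon{20p},\qquad N^2\gamma\eta M^{3-2/N}\le\frac\epsilon{20p},\qquad\zeta\ge200\nu\vee100\,\delta\theta^*_{\max},\tag{2}$$
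*and put*
$$T=\frac1{N(N-2)\eta\tau\zeta\alpha^{N-2}}.$$
*Then the following hold for all $0\le k\le20T$.*

*(i) $\|\rho_k\|\le M$, and $|\theta_{k,i}|\le8\alpha^N$ for $i\notin S$.*

*(ii) If $k\ge2T$, then $\|\rho_k\|\le\zeta$.*

*(iii) If $k\ge3T$ and $\theta^*_{\min}\ge5\zeta$, then $|\rho_{k,i}-z_i|\le2\delta\|z_S\|+3\epsilon$ for $i\in S$.*

**Remark 2.** (**How depth and momentum affect the window.**) Fix $\alpha$, $\eta$ and $\zeta$, and consider values of $N$ and $\mu$ that satisfy (2). Both ends of $[3T,20T]$ are proportional to $1-\mu$, so momentum makes this window earlier and shorter. One more layer multiplies $T$ by $\frac{N(N-2)}{(N^2-1)\alpha}\ge\frac3{8\alpha}$, so depth lengthens it when $\alpha<3/8$.

The proof uses the formulas for $q^u_k$ and $q^v_k$ in only one inequality. Checking that inequality for the two-step iteration gives the following result, which is not needed for Theorem 1.

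**Theorem 2.** *Under (2), the iterates of (MGD) satisfy (i) for $k\le20T$, and satisfy (ii) and (iii) for $3.1\,T\le k\le20T$.*

## 4 CONCLUSIONS AND FUTURE WORK

Under the learning rate condition of the source paper, training a deep diagonal network is a damped Jacobi iteration with a small additive error. The variable $u^{2-N}$ determines when a coordinate starts to move, and averaging determines where it settles. Natural next questions are whether this view can remove the factor $d$ from the incoherence condition, and whether it extends to stochastic gradients.

# Appendix

## A THE PROOF OF PROPOSITION 1

For $x>0$, let $\Phi(x)=(\alpha/x)^{N-2}$. Since $N/(N-2)\le3$,
$$\Phi(x)\ge\tfrac12\quad\Longrightarrow\quad x^{N-2}\le2\alpha^{N-2}\ \text{ and }\ x^N\le8\alpha^N.\tag{3}$$
We call the entries of $u_k$ and $v_k$ *weights*, and put $U_{k,i}=\Phi(u_{k,i})$ and $V_{k,i}=\Phi(v_{k,i})$. In the nonnegative model, only the entries of $u_k$ count as weights, and $V_{k,i}=+\infty$.

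**Lemma 1.** *Let $x>0$, $q\in\mathbb R$, $s=hx^{N-2}q$ and $x_+=x(1-s)$.*

*(a) If $s<1$, then $x_+>0$ and $\Phi(x_+)\ge\Phi(x)+q/(\zeta T)$.*

*(b) If $N|s|\le\frac13$, then for some $c,c'\in[\frac23,\frac32]$,*
$$x_+^N=x^N-c\,Nhx^{2N-2}q,\qquad\Phi(x_+)=\Phi(x)+c'q/(\zeta T).$$

*Proof.* We have $\Phi(x_+)=\Phi(x)(1-s)^{2-N}$ and $(N-2)s\,\Phi(x)=q/(\zeta T)$. So (a) is Bernoulli's inequality. The mean value theorem gives (b) with $c=(1-t)^{N-1}$ and $c'=(1-t')^{1-N}$, where $|t|,|t'|\le|s|$. Both numbers lie between $(1-|s|)^N\ge\frac23$ and its reciprocal. □

*Proof of Proposition 1.* Put $\omega=NhM^{2-2/N}$. From (2), the definition of $M$, and $\gamma\ge\tau^3/2$, we get
$$\alpha^N\le\frac M{60},\qquad\omega\le\frac{\tau\epsilon}{20p\gamma M}\le\frac1{30\tau^2},\qquad2\nu+\delta M\le M\wedge\frac\zeta{50}.\tag{4}$$
We show by induction that, for $k\le20T$, the weights are positive and
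$$\|\rho_k\|\le M,\qquad U_{k,i}\wedge V_{k,i}\ge1-\frac k{40T}\ \ (i\notin S),\qquad\frac{U_{k,i}+V_{k,i}}2\ge1-\frac k{40T}\ \ (\text{all }i).\tag{5}$$
This holds at $k=0$ in both models. Assume it at some $k\le20T$.

**Step 1: the next iterate is an average.** By (3) and (5), $|\theta_{k,i}|\le8\alpha^N$ for $i\notin S$, and $u_{k,i}^N\wedge v_{k,i}^N\le8\alpha^N$ for all $i$. Hence
$$u_{k,i}^N+v_{k,i}^N\le|\theta_{k,i}|+16\alpha^N\le2.4M,\qquad\text{so}\qquad u_{k,i}^{2N-2}+v_{k,i}^{2N-2}\le6M^{2-2/N}.\tag{6}$$
Splitting the off-diagonal sum over $S$ and its complement gives
$$|g_{k,i}-\rho_{k,i}+z_i|=\Big|\sum_{j\ne i}G_{ij}\rho_{k,j}\Big|\le\delta\|\rho_{k,S}\|+8p\alpha^N\le\delta\|\rho_{k,S}\|+0.4\,\epsilon .$$
In particular $\|g_k\|\le2M$, by (4). Let $q_k$ denote either $q_k^u$ or $q_k^v$. By (6) and (2),
$$\|q_k-g_k\|\le\kappa p\cdot6M^{2-2/N}\cdot2M\le0.6\,\epsilon.\tag{7}$$
Adding the last two estimates and using (4), the number $a=\rho_{k,i}-q_{k,i}$ satisfies
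$$|a-z_i|\le\delta\|\rho_{k,S}\|+\epsilon,\qquad|a|\le M\wedge\frac\zeta{50}.\tag{8}$$

Thus $\|q_k\|\le2M$. By (6), every weight $x$ has $Nhx^{N-2}\|q_k\|\le5\omega\le\frac16$. So Lemma 1 applies to $u_{k,i}$ with $q=q^u_{k,i}$, and to $v_{k,i}$ with $q=-q^v_{k,i}$. Part (b) gives
$$\rho_{k+1,i}=\rho_{k,i}-\lambda^uq^u_{k,i}-\lambda^vq^v_{k,i},\qquad\lambda^u=c_uNh\,u_{k,i}^{2N-2},\quad\lambda^v=c_vNh\,v_{k,i}^{2N-2},$$
with $c_u,c_v\in[\frac23,\frac32]$. Setting $\lambda_{k,i}=\lambda^u+\lambda^v$ and using (6), we obtain
$$\boxed{\ \rho_{k+1,i}=(1-\lambda_{k,i})\,\rho_{k,i}+\lambda_{k,i}\,a_{k,i},\qquad\tfrac23Nh|\theta_{k,i}|^{2-2/N}\le\lambda_{k,i}\le9\omega<1.\ }\tag{9}$$
Here $a_{k,i}$ is a convex combination of $\rho_{k,i}-q^u_{k,i}$ and $\rho_{k,i}-q^v_{k,i}$, so it also satisfies (8).

**Step 2: the induction closes.** By (8) and (9), $\|\rho_{k+1}\|\le M$. By Lemma 1(a), the new weights are positive and
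$$U_{k+1,i}\ge U_{k,i}+\frac{q^u_{k,i}}{\zeta T},\qquad V_{k+1,i}\ge V_{k,i}-\frac{q^v_{k,i}}{\zeta T}.$$
For $i\notin S$, (8) gives $|q_{k,i}|\le8\alpha^N+\zeta/50\le\zeta/40$. For every $i$, it gives $\frac12|q^u_{k,i}-q^v_{k,i}|\le\zeta/50$. Hence (5) holds at $k+1$. This proves (i), and (8) and (9) hold for every $k\le20T$.

**Step 3: the signal arrives by time $2T$.** Let $i\in S$. By the symmetry between $u$ and $v$, assume $\theta_i^*>0$. By (8) and (9), once $\rho_{k,i}$ lies in one of the half-lines $(-\infty,\zeta]$ and $[-\zeta,\infty)$, it stays there. It starts in the first, since $\rho_{0,i}\le\alpha^N$.

Suppose $\rho_{k,i}<-\zeta$ for some $k\le20T$. Then for every $j\le k$ we have $\rho_{j,i}<-\zeta$, and so $q^u_{j,i}\le-\frac{49}{50}\zeta$ by (8). By Lemma 1(b), each of these steps lowers $U_{j,i}$ by at least $\frac23\cdot\frac{49}{50T}\ge\frac1{2T}$. Therefore
$$0<U_{k+1,i}\le1-\frac{k+1}{2T},$$
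which forces $k+1<2T$. Together with (i), this shows that $\|\rho_k\|\le\zeta$ for $k_0\le k\le20T$, where $k_0=\lceil2T\rceil-1<2T$. This proves (ii).

**Step 4: the error contracts towards the noise.** Assume $\theta^*_{\min}\ge5\zeta$. For $i\in S$ and $k_0\le k\le20T$, Step 3 gives $|\theta_{k,i}|\ge4\zeta$. Hence $\lambda_{k,i}\ge2\ell$, where $\ell=Nh\zeta^{2-2/N}$.

Put $E_k=\|(\rho_k-z)_S\|$ and $b=2\delta\|z_S\|+2\epsilon$. By (8),
$$|a_{k,i}-z_i|\le\delta E_k+\delta\|z_S\|+\epsilon\le\tfrac12(E_k+b).$$
Subtracting $z_i$ from both sides of (9) then gives
$$|\rho_{k+1,i}-z_i|-b\le(1-\lambda_{k,i}/2)(E_k-b).$$
So the positive part of $E_k-b$ is multiplied by at most $e^{-\ell}$ at each step. Since $x^r/r\ge\log x$ for $x,r>0$,
$$\ell T=\frac{(\zeta/\alpha^N)^{1-2/N}}{1-2/N}\ge\log\frac\zeta{\alpha^N}.$$
For $3T\le k\le20T$ we have $k-k_0\ge T$. As $E_{k_0}\le2\zeta$, it follows that
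$$E_k\le b+2\zeta e^{-\ell T}\le b+2\alpha^N\le b+\epsilon.$$
This is (iii). □

## B THE PROOF OF THEOREM 1

By (1) and $\beta\ge\tau\ge1$, we have $\alpha^N\le(8\tau)^{-2}$, so $\tau\alpha^{3N/4}\le8^{-3/2}<\frac1{20}$. Hence
$$\tau\alpha^N\le\frac{\alpha^{N/4}}{20}\le\frac\epsilon{20p},\tag{10}$$
and in particular $8\alpha^N\le\alpha^{N/4}$. When $A$ holds, $100/\theta^*_{\min}=20/\zeta$, and the two terms of $K_{\rm up}$ telescope. So, whether or not $A$ holds,
$$K_{\rm up}\le\frac{20}{(N-1)h\zeta\alpha^{N-2}}\le20T.\tag{11}$$

**Case 1: $\theta^*_{\max}\ge3\nu$.** Here $M=\theta^*_{\max}$, and we verify (2). We have $\delta\le\frac1{500}$, $\zeta\ge200\nu$, and $100\,\delta\theta^*_{\max}\le\theta^*_{\min}/5\le\zeta$. The bound on $\alpha^N$ follows from (10).

For the learning rate, (1) gives $N^2\gamma\eta M^{3-2/N}\le\alpha^NM^{-r}$, where $r=m-3+2/N\in[0,3]$. If $M\ge1$, this is at most $\alpha^N\le\epsilon/(20p)$. If $M<1$, then, since $M\ge3\epsilon$, it is at most
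$$\Big(\frac\epsilon{p+1}\Big)^4M^{-3}\le\frac\epsilon{216\,p}.$$

The logarithmic terms of $K_{\rm low}$ are nonnegative, so $K_{\rm low}\ge\frac{15}4T$. With (11), the window lies inside $[3T,20T]$, and Proposition 1 applies. Part (i) gives the bound off the support. If $A$ fails, then $\zeta=2\nu/C_2$ and (ii) gives the first bound. If $A$ holds, then $\theta^*_{\min}=5\zeta$ and (iii) gives the second.

**Case 2: $\theta^*_{\max}<3\nu$.** Now $A$ fails, and it suffices to show that $\|\theta_k\|\le8\alpha^N$ for $k\le K_{\rm up}$. Indeed, the error on $S$ is then at most $4\nu$. The claim is clear at $k=0$, so assume $K_{\rm up}\ge1$. Then (11) gives $Nh\alpha^{N-2}\le30/\zeta$.

We show by induction that, at each time $k\le20T$, every weight $x$ is positive and has $\Phi(x)\ge1-k/(40T)$. By (3), this implies the claim. If it holds at time $k$, then $Nhx^{N-2}\le60/\zeta$. Using $\kappa\le Nh\tau$ and (10), we get
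$$\|g_k\|\le8p\alpha^N+(1+\delta)\theta^*_{\max}+\nu\le4.45\,\nu,\qquad p\kappa x^{2N-2}\le\frac{480\,p\tau\alpha^N}\zeta\le0.12 .$$
Thus $\|q_k\|\le1.12\cdot4.45\,\nu\le\zeta/40$. In Lemma 1 we therefore have $|s|\le\frac12$. By part (a), each weight stays positive and $\Phi(x)$ falls by at most $1/(40T)$. This completes the induction. □

## C THE PROOF OF THEOREM 2

Let $h_k=(1-\mu^{k+1})h$, so that $h_0=N\eta$ and $h_k=\mu h_{k-1}+N\eta$. While the weights are positive, define $q_k^u$ and $q_k^v$ by
$$u_{k+1}=u_k-h_k\,u_k^{N-1}\odot q_k^u,\qquad v_{k+1}=v_k+h_k\,v_k^{N-1}\odot q_k^v.$$
In the nonnegative model, set $q_k^v=g_k$. We follow Appendix A, applying Lemma 1 to $(h_k/h)q$. This multiplies $\lambda_{k,i}$ and the increments of $\Phi$ by $h_k/h\in(0,1]$. Two points need checking.

**Inequality (7).** The iteration (MGD) gives $q^u_0=g_0$ and, for $k\ge1$,
$$q_k^u-g_k=\frac{\mu h_{k-1}}{h_k}\Big[(u_{k-1}/u_k)^{N-1}\odot q^u_{k-1}-g_k\Big].$$
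The same holds for $v$. Step 1 at time $k-1$ and the mean value theorem give
$$\|q_{k-1}\|\le2M,\qquad\|g_k-g_{k-1}\|\le p\cdot9\omega\cdot2M,\qquad\|(u_{k-1}/u_k)^{N-1}-\mathbf 1\|\le\tfrac32\cdot5\omega.$$
Using $h_{k-1}\le h_k$, inequality (7) at time $k-1$, and (4), we obtain
$$\|q_k-g_k\|\le\mu\,(0.6\,\epsilon+33\,p\omega M)\le\mu\Big(0.6+\frac{33\,\tau}{20\,\gamma}\Big)\epsilon\le0.6\,\epsilon.$$
The last inequality is equivalent to $11\mu^2-9\mu+2\ge0$, which holds because the discriminant is negative. So Steps 1 and 2 go through, and (i) follows.

**Elapsed time.** Put $t_k=\sum_{j<k}h_j/h\ge k-\tau$. Step 3 now gives $\|\rho_k\|\le\zeta$ once $t_{k+1}\ge2T$, and the first such index $k_0$ has $t_{k_0}<2T$. Step 4 gives the total contraction factor $e^{-\ell(t_k-t_{k_0})}$. Hence (ii) and (iii) hold whenever $t_k\ge3T$ and $k\le20T$.

If $\zeta\le M$, then (4) gives $1/T\le\omega\le1/(30\tau^2)$. So $\tau\le T/30$, and $k\ge3.1\,T$ suffices. If $\zeta>M$, then (ii) follows from (i), and (iii) is vacuous. □

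## D THE LITERAL READING OF THE PRINTED STATEMENT

Take the nonnegative model with $\xi=0$, $\theta^*=(1,0,\dots,0)$ and a small fixed $\epsilon$. As $\alpha\to0$,
$$\frac{K_{\rm up}}{K_{\rm low}}\to\frac{16(N-2)\,\tau}{3(N-1)\,\beta}.$$
The source paper takes $\beta=(\tau+1/B)/\big(1-(\tau+1/B)/\gamma\big)$ with $B=\zeta/40$, so $\beta/\tau\to1$ as $\mu\to1$. We may therefore fix $\mu$ near $1$, and then small $\alpha$ and $\eta$, so that all its hypotheses hold for $p=1$ and the window contains an integer $k\ge1$.

*Minima in the conclusion.* Since $z=0$, these would force $\theta_{k,1}=1$ exactly. But for $p=1$, each step multiplies $\rho_0\neq0$ by a further factor $1-\lambda_{j,1}(1+\kappa u_j^{2N-2})$. By (2), (6) and (9), this factor is at least $1-0.3\cdot1.1>0$, so the error never vanishes.

*Maxima in the initialization bound.* These would make the same $\alpha$ admissible for every $p$, with the same window. Let all off-diagonal entries of $G$ equal a small fixed $\sigma>0$, and let $p\to\infty$. If all weights equal $(1+o(1))x$, with $|x|$ bounded away from zero, then one step of M-MGD sends them to $-(1+o(1))\,h\kappa\sigma^2p^2x^{4N-3}$. Hence $|\theta_{k,i}|\to\infty$ for our fixed $k$, and the conclusion fails under either reading.

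## E LIMITATION

Like the source paper, we treat only diagonal networks, incoherent designs and small learning rates. The constants are not optimized. Remark 2 describes the window that the proof guarantees, which need not be the largest window in which recovery occurs.
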